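\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{mathrsfs, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}

\title{On the necessity of well-posedness for global saddle points of augmented Lagrangians
under rescaling of constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The aim of this article is to determine how far the well-posedness assumption in Dolgopolik's infinite dimensional
localization principle can be weakened. We consider cone constrained problems in a Banach space $X$ that have a solution
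$x_*$, derivatives that are uniformly continuous on bounded sets, and a penalty function with a bounded sublevel set.
We multiply the constraint by the weights $1 + \frac12 \tanh \langle a, x - x_* \rangle$, $a \in X^*$, which leaves the
feasible set unchanged. Suppose that there are finitely many constraints and the derivative of the objective stays away
from zero along minimizing sequences. We prove that if the problem is not Levitin-Polyak well-posed, then for any
augmenting function with zero slope at the origin all $a$ for which a global saddle point exists lie in a meagre linear
subspace. If, in addition, the derivatives are Lipschitz on bounded sets and the strict constraint qualification holds,
we obtain an exact criterion. For the augmenting function $t^{\alpha}$, $1 < \alpha \le 2$, global saddle points exist
for all weights if and only if the problem is well-posed, has a unique solution and a lower semicontinuous optimal value
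at the origin, and satisfies the growth condition of order $\alpha / (\alpha - 1)$. For $\alpha = 1$ no well-posedness
is needed, provided the space is reflexive, the data satisfy standard weak continuity assumptions, and Robinson's
condition holds at all solutions. A quartic problem in a Hilbert space separates the two cases.
\end{abstract}

\section{Introduction}

Augmented Lagrangians and exact penalty functions are standard tools for constrained problems in function spaces
\cite{ItoKunisch,KanzowSteckWachsmuth,Dolgopolik_Control}. For a nonconvex problem, a basic question is whether a finite
penalty parameter recovers its global solutions, that is, whether the augmented Lagrangian has a global saddle point or
the penalty function is globally exact. In infinite dimensions the answers have usually been given in terms of perturbed
problems \cite{ShapiroSun}, compactness \cite{ZhouZhouYang}, the Palais-Smale condition \cite{Zaslavski}, or regularity
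of the constraints on a whole sublevel set \cite{Dolgopolik_Control}.

In finite dimensions the question is essentially local. Rockafellar \cite{Rockafellar74} obtained global saddle points
from second order sufficient conditions at a solution that is unique in a strong sense, and Dolgopolik
\cite{Dolgopolik_ExPen,Dolgopolik_Mult,Dolgopolik_Cone} developed results of this kind into a general
\textit{localization principle}. In \cite{Dolgopolik_WP} he extended the principle to infinite dimensional problems that
are Levitin-Polyak well-posed with respect to an infeasibility measure. Individual counterexamples
(\cite[Example~5]{Dolgopolik_ExPen}, \cite[Example~4]{Dolgopolik_Mult}) show that this assumption cannot simply be
deleted. They leave open whether a weaker assumption would do, especially for smooth problems with regular constraints.

Our main goal is to prove a converse of the localization principle. A particular formulation of an ill-posed problem can
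have a global saddle point, so a converse must involve more than one formulation. We replace the constraint
$G(x) \in K$, where $K$ is a cone, by the equivalent constraints
\[
  \Big( 1 + \frac12 \tanh \langle a, x - x_* \rangle \Big) G(x) \in K, \qquad a \in X^*,
\]
where $x_*$ is a global solution. The objective function $f$ and the feasible set remain the same, and the infeasibility
measure changes by a factor between $1/2$ and $3/2$. Let $\mathcal{A}_{\sigma}$ be the set of those $a$ for which the
augmented Lagrangian with augmenting function $\sigma$ has a global saddle point. Throughout the paper all constraints
are included in the Lagrangian, $f'$ and $G'$ are uniformly continuous on bounded sets, and the theorems assume that
a sublevel set of the penalty function is bounded. We obtain three results.
\begin{enumerate}
\item Let $\sigma(t) = o(t)$, as for the Hestenes-Powell-Rockafellar Lagrangian. Suppose that the Lagrange multipliers at
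$x_*$ span a finite dimensional space and $f'$ stays away from zero along minimizing sequences. Then for \textit{every}
ill-posed problem the set $\mathcal{A}_{\sigma}$ lies in a meagre linear subspace of $X^*$
(Theorem~\ref{thrm:Necessity}). Thus, within this class, any sufficient condition for the existence of a global saddle
point that survives small rescalings of the constraint implies well-posedness.

\item Suppose, in addition, that the derivatives are Lipschitz on bounded sets, the strict constraint qualification
holds, and $\sigma(t) / t^2$ is nonincreasing. Then $\mathcal{A}_{\sigma}$ either equals $X^*$ or lies in a meagre affine
subspace. The first case occurs exactly when the problem is well-posed, uniquely solvable, has an optimal value function
that is lower semicontinuous at the origin, and $f$ grows near $x_*$ on the feasible set at least like the Fenchel
conjugate of $\sigma$ (Theorem~\ref{thrm:Criterion}).

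\item Let $\sigma$ have a positive slope at the origin. If $X$ is reflexive, $f$ is weakly lower semicontinuous, $G$ is
the sum of a linear and a completely continuous map, and Robinson's condition holds at the global solutions, then the
penalty function is globally exact and $\mathcal{A}_{\sigma} = X^*$, whether or not the problem is well-posed
(Theorem~\ref{thrm:Sharp}).
\end{enumerate}
We also construct a coercive, weakly lower semicontinuous quartic problem with one linear constraint and a unique
solution with quadratic growth, whose penalty function is exact while $\mathcal{A}_{\sigma}$ is empty for a prescribed
$\sigma(t) = o(t)$. Further examples show that neither of the two hypotheses on multipliers and on $f'$ in the first
result can be dropped.

We are not aware of earlier versions of Theorem~\ref{thrm:Necessity} or of the necessity part of
Theorem~\ref{thrm:Criterion}. Their closest relative is the duality between well-posedness and differentiability of the
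optimal value under linear perturbations of the objective, which goes back to \v{S}mulyan and to Asplund and Rockafellar
\cite{AsplundRockafellar,DontchevZolezzi}, and in which conjugate moduli also appear. In our setting the optimal value
and the solutions do not depend on $a$ at all. The sufficiency part of Theorem~\ref{thrm:Criterion} combines the
localization argument of \cite{Rockafellar74,Dolgopolik_WP} with techniques of stability analysis under the strict
constraint qualification \cite[Section~4.4]{BonnansShapiro}. Theorem~\ref{thrm:Sharp} rests on a familiar idea, namely
that complete continuity lets one use Robinson's condition at a weak limit point; see \cite{BorgensKanzowSteck} for its
use in the analysis of multiplier methods.

The remainder of the text has four sections. Section~\ref{sect:Prelim} fixes the setting and collects auxiliary facts.
The necessity of well-posedness is proved in Section~\ref{sect:Necessity} and the exact criterion in
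Section~\ref{sect:Criterion}. Section~\ref{sect:Sharp} treats exact penalty functions and contains the examples.

\section{Preliminaries}
\label{sect:Prelim}

Let $X$ and $Y$ be real Banach spaces and $K \subset Y$ be a closed convex cone with polar cone
$K^* = \{ \lambda \in Y^* \mid \langle \lambda, y \rangle \le 0 \ \forall y \in K \}$. Closed balls are denoted by
$B(x, r)$. Consider the problem
\[
  \min \: f(x) \quad \text{subject to} \quad G(x) \in K. \eqno{(\mathcal{P})}
\]
We always assume that $f \colon X \to \mathbb{R}$ and $G \colon X \to Y$ are Fr\'{e}chet differentiable and that their
derivatives are uniformly continuous on bounded sets. In particular, $f$, $G$, $f'$, and $G'$ are bounded on bounded
sets. We also assume that $(\mathcal{P})$ has a globally optimal solution. We fix one such solution $x_*$, put
$f_* = f(x_*)$, and denote the feasible set by $\Omega$. Define
\begin{gather*}
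  \varphi(x) = \dist(G(x), K), \quad F_c(x) = f(x) + c \varphi(x), \quad \delta(x) = |f(x) - f_*| + \varphi(x),
  \\
  \beta(q) = \inf\{ f(x) \mid G(x) - q \in K \},
  \\
  \Lambda(x_*) = \big\{ \lambda \in K^* \bigm| f'(x_*) + G'(x_*)^* \lambda = 0, \
  \langle \lambda, G(x_*) \rangle = 0 \big\}.
\end{gather*}
The optimal value function $\beta$ is lower semicontinuous (lsc) at the origin if and only if
$\liminf f(x_n) \ge f_*$ whenever $\varphi(x_n) \to 0$. The penalty function $F_c$ is \textit{globally exact} if for all
large $c$ its global minimizers are precisely the global solutions of $(\mathcal{P})$. This holds as soon as
$F_c \ge f_*$ on $X$ for one value of $c$.

\begin{definition}
A sequence $\{ x_n \} \subset X$ is called \textit{minimizing}, if $\delta(x_n) \to 0$. The problem $(\mathcal{P})$ is
called \textit{well-posed}, if every minimizing sequence has a convergent subsequence, and \textit{ill-posed} otherwise.
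\end{definition}

The limit of such a subsequence is a global solution. So this is the Levitin-Polyak well-posedness with respect to
$\varphi$ from \cite[Definition~5(i)]{Dolgopolik_WP}. We will use the following boundedness and noncriticality
assumptions:
\begin{itemize}
\item[(B)] the set $\{ x \in X \mid F_{c_0}(x) \le f_* + 1 \}$ is bounded for some $c_0 > 0$;

\item[(N)] $\liminf_{n \to \infty} \| f'(x_n) \| > 0$ for every minimizing sequence $\{ x_n \}$.
\end{itemize}
Assumption (B) implies that $F_{c_0}$ is bounded below and that minimizing sequences are bounded. Assumption (N) says
that the constraint matters at the optimal level. Let us show that it is easy to check.

\begin{proposition} \label{prp:N}
Let (B) be valid. Then (N) holds in each of the following cases:
\begin{enumerate}
\item $f$ is convex and $\inf_X f < f_*$;

\item $X$ is reflexive, $f$ and $\varphi$ are weakly sequentially lsc, and $f'(\overline{x}) \ne 0$ for every global
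solution $\overline{x}$ of $(\mathcal{P})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $f'(x_n) \to 0$ for a minimizing sequence $\{ x_n \}$. This sequence is bounded. In the first case
$f(z) \ge f(x_n) + f'(x_n)(z - x_n) \to f_*$ for every $z$, a contradiction.

In the second case we can assume that $x_n$ converges weakly to some $\overline{x}$, which is a global solution by weak
lower semicontinuity. For any $u \in X$ one has $f(x_n + t u) \le f(x_n) + t f'(x_n) u + o(t)$ as $t \downarrow 0$,
uniformly in $n$. Letting $n \to \infty$ gives $f(\overline{x} + t u) \le f(\overline{x}) + o(t)$. Hence
$f'(\overline{x}) = 0$, a contradiction.
\end{proof}

\begin{definition}
An \textit{augmenting function} is a convex function $\sigma \colon [0, + \infty) \to [0, + \infty)$ that vanishes
exactly at $0$. It is called \textit{flat}, if $\sigma(t) / t \to 0$ as $t \downarrow 0$, and \textit{sharp} otherwise.
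Its conjugate is $\sigma^*(s) = \sup_{t \ge 0} (s t - \sigma(t))$.
\end{definition}

Note that $\sigma(t)$ and $\sigma(t) / t$ are nondecreasing. We will sometimes assume that $\sigma(t) / t^2$ is
nonincreasing. In this case
\begin{equation} \label{eq:Doubling}
  t^2 \le \frac{\sigma(t)}{\sigma(1)} \quad \forall t \in [0, 1], \qquad
  \sigma(k t) \le \max\{ 1, k^2 \} \sigma(t) \quad \forall k, t \ge 0.
\end{equation}

By a \textit{weight} we mean a function $\rho \colon X \to \mathbb{R}$ that is Lipschitz on bounded sets and satisfies
$0 < \inf \rho \le \sup \rho < + \infty$. The constraints $G(x) \in K$ and $\rho(x) G(x) \in K$ are equivalent. The
Rockafellar-Wets augmented Lagrangian \cite{RockafellarWets,ShapiroSun} for the latter is
\[
  \mathscr{L}_{\rho}(x, \lambda, c) = f(x) +
  \inf\big\{ \langle \lambda, p \rangle + c \sigma(\| p \|) \bigm| p \in Y, \ \rho(x) G(x) - p \in K \big\}.
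\]
For $\sigma(t) = t^2 / 2$ and a Hilbert space $Y$ this is the Hestenes-Powell-Rockafellar Lagrangian, and for
$\sigma(t) = t$ it is the sharp Lagrangian. A pair $(\overline{x}, \overline{\lambda}) \in X \times Y^*$ is a
\textit{global saddle point} of $\mathscr{L}_{\rho}$, if for all sufficiently large $c$ one has
\[
  \sup_{\lambda \in Y^*} \mathscr{L}_{\rho}(\overline{x}, \lambda, c)
  \le \mathscr{L}_{\rho}(\overline{x}, \overline{\lambda}, c)
  \le \inf_{x \in X} \mathscr{L}_{\rho}(x, \overline{\lambda}, c) < + \infty.
\]
Put $\theta(t) = 1 + \frac12 \tanh t$ and $\rho_a(x) = \theta(\langle a, x - x_* \rangle)$ for $a \in X^*$, and let
\[
  \mathcal{A}_{\sigma} = \{ a \in X^* \mid \mathscr{L}_{\rho_a} \text{ has a global saddle point} \}.
\]
The value $a = 0$ corresponds to the original constraint. Since $\theta' > 0$, for every $R > 0$ there is $C_R > 0$ such
that
\begin{equation} \label{eq:Theta}
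  |s - t| \le C_R \left| \frac{1}{\theta(s)} - \frac{1}{\theta(t)} \right| \quad \forall s, t \in [-R, R].
\end{equation}

The next lemma is standard (cf. \cite[Theorem~2.1]{ShapiroSun}). We give the short proof in our notation.

\begin{lemma} \label{lem:Saddle}
The function $\mathscr{L}_{\rho}$ has a global saddle point if and only if there exist $\lambda \in Y^*$ and $c > 0$
such that
\begin{equation} \label{eq:Support}
  f(x) + \rho(x) \langle \lambda, q \rangle + c \sigma(\rho(x) \| q \|) \ge f_*
  \quad \text{whenever } G(x) - q \in K.
\end{equation}
Moreover, \eqref{eq:Support} implies that $\beta$ is lsc at the origin and, if $\sigma$ is flat, that
$\rho(x_*) \lambda \in \Lambda(x_*)$.
\end{lemma}

\begin{proof}
If $x \in \Omega$, then $\sup_{\lambda} \mathscr{L}_{\rho}(x, \lambda, c) = f(x)$, as one sees by taking $p = 0$ and
$\lambda = 0$. If $x \notin \Omega$, there is $\lambda \in K^*$ with $\langle \lambda, G(x) \rangle > 0$, and
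$\mathscr{L}_{\rho}(x, t \lambda, c) \ge f(x) + t \rho(x) \langle \lambda, G(x) \rangle \to + \infty$ as
$t \to + \infty$. Thus for a global saddle point $(\overline{x}, \lambda)$ one has $\overline{x} \in \Omega$ and
$\mathscr{L}_{\rho}(\cdot, \lambda, c) \ge f(\overline{x}) \ge f_*$ for large $c$. The substitution $p = \rho(x) q$ gives
\eqref{eq:Support}. Conversely, \eqref{eq:Support} yields
$\sup_{\mu} \mathscr{L}_{\rho}(x_*, \mu, c') = f_* \le \inf_x \mathscr{L}_{\rho}(x, \lambda, c')$ for all $c' \ge c$, so
$(x_*, \lambda)$ is a global saddle point.

The lower semicontinuity of $\beta$ follows by letting $q \to 0$ in \eqref{eq:Support}. Let $\sigma$ be flat. Apply
\eqref{eq:Support} first with $x = x_* + t u$, $q = G(x) - G(x_*)$, and then with $x = x_*$, $q = t (G(x_*) - y)$, where
$u \in X$, $y \in K$, and $t \in (0, 1]$. Dividing by $t$ and letting $t \downarrow 0$ we get
\[
  f'(x_*) u + \rho(x_*) \langle \lambda, G'(x_*) u \rangle \ge 0, \qquad \langle \lambda, G(x_*) - y \rangle \ge 0.
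\]
Since $u$ and $y$ are arbitrary, $\rho(x_*) \lambda \in \Lambda(x_*)$.
\end{proof}

Finally, let us recall two forms of Robinson's regularity theorem \cite[Theorems~2.70 and 2.87]{BonnansShapiro}.

\begin{proposition} \label{prp:Robinson}
Let $W$, $U$, $Z$ be Banach spaces and $M \subset Z$ be a closed convex set. Let $\Psi \colon W \times U \to Z$ be
continuously differentiable, $\Psi(w_0, u_0) \in M$, and
\[
  0 \in \interior\big\{ \Psi(w_0, u_0) + D_w \Psi(w_0, u_0) W - M \big\}.
\]
Then this inclusion remains true with $W$ replaced by its unit ball, and there is $\kappa > 0$ such that for all $(w, u)$
near $(w_0, u_0)$ one has
\[
  \dist\big( w, \{ w' \in W \mid \Psi(w', u) \in M \} \big) \le \kappa \dist(\Psi(w, u), M).
\]
\end{proposition}

\section{Global saddle points for ill-posed problems}
\label{sect:Necessity}

If a global saddle point exists, then every almost optimal point of $(\mathcal{P})$ almost minimizes the augmented
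Lagrangian and is therefore almost stationary for it. This determines the value of the weight at that point up to a
small error. The following lemma makes the observation precise. What matters is that the \textit{rate} at which the
error decays does not depend on the weight, the multiplier, or the penalty parameter.

\begin{lemma} \label{lem:Key}
Let $\sigma$ be flat and $D \subset X$ be a bounded set with $\inf_{x \in D} \| f'(x) \| > 0$. Then there exist a bounded
map $\xi \colon D \to Y$ and a function $\tau \colon (0, 1] \to (0, + \infty)$ with $\tau(t) / t \to 0$ as
$t \downarrow 0$ that have the following property. For any $a \in X^*$, $\lambda \in Y^*$, and $c > 0$ satisfying
\eqref{eq:Support} with $\rho = \rho_a$, there is $C > 0$ such that
\begin{equation} \label{eq:Key}
  \left| \frac{1}{\rho_a(x)} + \langle \lambda, \xi(x) \rangle \right| \le C \frac{\delta(x) + \tau(t)}{t}
  \quad \forall x \in D \quad \forall t \in (0, 1].
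\end{equation}
If $f'$ and $G'$ are Lipschitz on bounded sets and $\sigma(t) / t^2$ is nonincreasing, one can take $\tau = \sigma$.
\end{lemma}

\begin{proof}
There is $R > 0$ such that for each $x \in D$ one can choose $u(x) \in B(0, R)$ with $f'(x) u(x) = 1$. Put
$\xi(x) = G'(x) u(x)$. By the standing smoothness assumptions there exist $L > 0$ and a function $\omega \ge 0$ with
$\omega(t) \to 0$ as $t \downarrow 0$ such that for all $x \in D$, $t \in (0, 1]$, $s = \pm t$, and $z = x + s u(x)$,
\begin{equation} \label{eq:Taylor}
\begin{gathered}
  |f(z) - f(x) - s| + \| G(z) - G(x) - s \xi(x) \| \le t \omega(t),
  \\
  \| G(z) - G(x) \| \le L t.
\end{gathered}
\end{equation}
Define $\tau(t) = t^2 + t \omega(t) + \sigma((2 L + 4) t)$. Since $\sigma$ is flat, $\tau(t) / t \to 0$.

Let $a$, $\lambda$, $c$ satisfy \eqref{eq:Support}, and fix $x \in D$ and $t \in (0, 1]$. The left-hand side of
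\eqref{eq:Key} is bounded on $D$, so it is enough to consider the case $\delta(x) < t$. Choose $q_0$ with
$G(x) - q_0 \in K$ and $\| q_0 \| \le 2 \varphi(x)$. For $s = \pm t$ put
\[
  z = x + s u(x), \qquad q = q_0 + G(z) - G(x).
\]
Then $G(z) - q \in K$ and $|\rho_a(z) - \rho_a(x)| \le R \| a \| t$, while \eqref{eq:Taylor} gives
\[
  f(z) - f_* \le s + \delta(x) + t \omega(t), \quad \| q \| \le (L + 2) t, \quad
  \| q - s \xi(x) \| \le 2 \delta(x) + t \omega(t).
\]
Applying \eqref{eq:Support} to the pair $(z, q)$ and using $\rho_a \le 2$ we obtain
\[
  0 \le s \big( 1 + \rho_a(x) \langle \lambda, \xi(x) \rangle \big) + C_1 \big( \delta(x) + \tau(t) \big),
\]
where $C_1$ does not depend on $x$, $t$, or the sign of $s$. Choose the sign that makes the first term nonpositive and
divide by $t \rho_a(x) \ge t / 2$. This proves \eqref{eq:Key}.

In the Lipschitz case $\omega$ can be taken linear. Then \eqref{eq:Doubling} shows that $\tau$ is bounded on $(0, 1]$ by
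a constant multiple of $\sigma$.
\end{proof}

Now we can prove the converse of the localization principle. It requires no constraint qualification, reflexivity, or
uniqueness of the solution.

\begin{theorem}[necessity of well-posedness] \label{thrm:Necessity}
Let $\sigma$ be flat, assumptions (B) and (N) be valid, and $\Lambda(x_*)$ be contained in a finite dimensional subspace
$Z \subset Y^*$ (for instance, let $\dim Y < + \infty$). If the problem $(\mathcal{P})$ is ill-posed, then
$\mathcal{A}_{\sigma}$ is contained in a meagre linear subspace of $X^*$. Consequently, if the linear span of
$\mathcal{A}_{\sigma}$ is $X^*$, in particular if $\mathcal{A}_{\sigma}$ has an interior point, then $(\mathcal{P})$ is
well-posed.
\end{theorem}

\begin{proof}
Let $\{ x_n \}$ be a minimizing sequence without convergent subsequences. It is bounded by (B). Since $X$ is complete and
(N) holds, after passing to a subsequence we can find $\varepsilon > 0$ such that
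\[
  \| x_n - x_m \| \ge \varepsilon \quad \forall n \ne m, \qquad \| f'(x_n) \| \ge \varepsilon \quad \forall n.
\]
Let $\xi$ and $\tau$ be given by Lemma~\ref{lem:Key} for $D = \{ x_n \mid n \ge 1 \}$. The vectors $\xi(x_n)$ define a
bounded sequence in the finite dimensional space $Z^*$. Passing to a further subsequence we can assume that it converges
there, so that
\[
  \kappa_n := \sup\big\{ |\langle \lambda, \xi(x_{n + 1}) - \xi(x_n) \rangle| \bigm|
  \lambda \in Z, \ \| \lambda \| \le 1 \big\} \to 0.
\]
Put
\[
  t_n = \min\Big\{ 1, \sqrt{\delta(x_n)} + \frac1n \Big\}, \quad \eta_n = \frac{\delta(x_n) + \tau(t_n)}{t_n}, \quad
  \gamma_n = \eta_n + \eta_{n + 1} + \kappa_n.
\]
Then $\gamma_n > 0$ and $\gamma_n \to 0$. None of these choices involves $a$.

Now let $a \in \mathcal{A}_{\sigma}$, and take $\lambda$ and $c$ from Lemma~\ref{lem:Saddle}. Since $\rho_a(x_*) = 1$, we
have $\lambda \in \Lambda(x_*) \subset Z$. Applying \eqref{eq:Key} at $x_n$ and at $x_{n + 1}$ we get
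\[
  \left| \frac{1}{\rho_a(x_{n + 1})} - \frac{1}{\rho_a(x_n)} \right|
  \le C (\eta_n + \eta_{n + 1}) + \| \lambda \| \kappa_n \le (C + \| \lambda \|) \gamma_n.
\]
The numbers $\langle a, x_n - x_* \rangle$ are bounded. Hence by \eqref{eq:Theta} the functional $a$ belongs to the linear
subspace
\[
  V = \Big\{ b \in X^* \Bigm| \sup_n \frac{|\langle b, x_{n + 1} - x_n \rangle|}{\gamma_n} < + \infty \Big\}.
\]
If $V$ were not meagre, the Banach-Steinhaus theorem would give
$\sup_n \| x_{n + 1} - x_n \| / \gamma_n < + \infty$. This is impossible, since
$\| x_{n + 1} - x_n \| \ge \varepsilon$ and $\gamma_n \to 0$. The last claim follows because $X^*$ is not meagre in
itself.
\end{proof}

\begin{remark}
Coercivity and weak lower semicontinuity of $f$, growth conditions on $\Omega$, Robinson's constraint qualification, lower
semicontinuity of $\beta$ at the origin, and local or global linear error bounds are all preserved when $G$ is replaced
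by $\rho_a G$. Therefore, in the setting of Theorem~\ref{thrm:Necessity}, a combination of such conditions can guarantee
a global saddle point only if it implies well-posedness.
\end{remark}

\begin{remark}
The proof needs \eqref{eq:Support} only for $q$ in a neighbourhood of zero, which may depend on $a$. Indeed, the
inclusion $\lambda \in \Lambda(x_*)$ was derived from small $q$, and for $t$ bounded away from zero inequality
\eqref{eq:Key} is trivial because $\tau(t) / t \ge t$. So Theorem~\ref{thrm:Necessity} also covers any augmented Lagrangian
$f(x) + \Phi(\rho_a(x) G(x), \lambda, c)$ that takes the value $f_*$ at its global saddle points and has the following
property: for all admissible $\lambda$ and $c$ there is $\nu \in Y^*$ such that
\[
  \sup_{y \in K} \Phi(y + p, \lambda, c) \le \langle \nu, p \rangle + O(\| p \|^2) \quad \text{as } p \to 0.
\]
One simply takes $\sigma(t) = t^2$. An example is the exponential Lagrangian, for which $K = - \mathbb{R}^m_+$ and
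$\Phi(y, \lambda, c) = c^{-1} \sum_i \lambda_i (e^{c y_i} - 1)$ with $\lambda \ge 0$.
\end{remark}

\section{Augmenting functions and growth conditions}
\label{sect:Criterion}

Let us now find exactly how much well-posedness a given augmenting function requires. A multiplier
$\lambda_* \in \Lambda(x_*)$ satisfies \textit{the strict constraint qualification}
\cite[Definition~4.46]{BonnansShapiro}, if
\begin{equation} \label{eq:SCQ}
  0 \in \interior\big\{ G(x_*) + G'(x_*) X - K_0 \big\}, \qquad
  K_0 := \{ y \in K \mid \langle \lambda_*, y \rangle = 0 \}.
\end{equation}
This holds when $G'(x_*)$ is surjective. For finitely many equality and inequality constraints it holds when the active
gradients are linearly independent. Condition \eqref{eq:SCQ} implies that $\Lambda(x_*) = \{ \lambda_* \}$, since for any
$\lambda \in \Lambda(x_*)$ the functional $\lambda - \lambda_*$ is nonnegative on the set
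$G(x_*) + G'(x_*) X - K_0$.

\begin{theorem} \label{thrm:Criterion}
Let $f'$ and $G'$ be Lipschitz on bounded sets, assumptions (B) and (N) be valid, and some $\lambda_* \in \Lambda(x_*)$
satisfy \eqref{eq:SCQ}. Let $\sigma$ be flat and $\sigma(t) / t^2$ be nonincreasing. Then the following statements are
equivalent:
\begin{enumerate}
\item[(i)] $\mathscr{L}_{\rho}$ has a global saddle point for every weight $\rho$;

\item[(ii)] $\mathcal{A}_{\sigma}$ is not contained in a meagre affine subspace of $X^*$;

\item[(iii)] the problem $(\mathcal{P})$ is well-posed, $x_*$ is its only global solution, $\beta$ is lsc at the origin,
and there exist $\gamma, r > 0$ such that
\begin{equation} \label{eq:Growth}
  f(x) \ge f_* + \sigma^*(\gamma \| x - x_* \|) \quad \forall x \in \Omega \cap B(x_*, r).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (i)$\implies$(ii) follows from the Baire category theorem.

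\textbf{Part 1: (ii)$\implies$(iii).} By (B) and (N) there is $\varepsilon > 0$ such that the open set
$D = \{ x \in X \mid \delta(x) < \varepsilon \}$ satisfies the assumptions of Lemma~\ref{lem:Key}. Define
\[
  \psi(x) = \inf_{0 < t \le 1} \frac{\delta(x) + \sigma(t)}{t}, \quad
  V_k = \big\{ b \in X^* \bigm| |\langle b, x - x_* \rangle| \le k \psi(x) \ \forall x \in D \big\}.
\]
The sets $V_k$, $k \in \mathbb{N}$, are closed, convex, and symmetric, and their union $V$ is a linear subspace.

By (ii) the set $\mathcal{A}_{\sigma}$ is nonempty, so $\beta$ is lsc at the origin by Lemma~\ref{lem:Saddle}. By the same
lemma, for every $a \in \mathcal{A}_{\sigma}$ the multiplier in \eqref{eq:Support} equals $\lambda_*$. Hence for
$a, b \in \mathcal{A}_{\sigma}$ the terms $\langle \lambda_*, \xi(x) \rangle$ in \eqref{eq:Key} cancel, and
$|1 / \rho_a - 1 / \rho_b| \le C \psi$ on $D$ for some $C > 0$. By \eqref{eq:Theta} this gives $a - b \in V$. Thus
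$\mathcal{A}_{\sigma}$ lies in a translate of $V$, and $V$ is not meagre. Some $V_k$ therefore has an interior point and,
being convex and symmetric, contains a ball centred at the origin. Taking the supremum over this ball we find
$\gamma > 0$ such that $\gamma \| x - x_* \| \le \psi(x)$ on $D$, that is,
\begin{equation} \label{eq:Modulus}
  \gamma \| x - x_* \| \, t - \sigma(t) \le \delta(x) \quad \forall x \in D \quad \forall t \in (0, 1].
\end{equation}

For a minimizing sequence, \eqref{eq:Modulus} gives $\gamma \limsup \| x_n - x_* \| \le \sigma(t) / t$ for all
$t \in (0, 1]$. Since $\sigma$ is flat, $x_n \to x_*$. So $(\mathcal{P})$ is well-posed and has no other global solution.

Choose $r > 0$ with $B(x_*, r) \subset D$ and $\gamma r \le \sigma(1)$, and let $x \in \Omega \cap B(x_*, r)$. For $t > 1$
the left-hand side of \eqref{eq:Modulus} is nonpositive, because $\sigma(t) \ge \sigma(1) t$. Thus \eqref{eq:Modulus} holds
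for all $t \ge 0$. As $\delta(x) = f(x) - f_*$, taking the supremum over $t$ proves \eqref{eq:Growth}.

\textbf{Part 2: (iii)$\implies$(i), local estimate.} Fix a weight $\rho$ and put $m = \inf \rho$ and
$\lambda = \lambda_* / \rho(x_*)$. Let us first prove \eqref{eq:Support} for all $(x, q)$ near $(x_*, 0)$. We apply
Proposition~\ref{prp:Robinson} to
\[
  \Psi((x, t), y) = \big( G(x) - (1 - t) y, \ t \big), \qquad M = K_0 \times [0, 1],
\]
at $w_0 = (x_*, 0)$ and $u_0 = G(x_*)$, where $\Psi$ vanishes. Its partial derivative at this point is the map
$(u, s) \mapsto (G'(x_*) u + s G(x_*), s)$. Taking $s = 1/2$ we see that the set in the regularity condition contains
\[
  \tfrac12 \big( G(x_*) + G'(x_*) X - K_0 \big) \times \big[ - \tfrac12, \tfrac12 \big],
\]
which is a neighbourhood of zero by \eqref{eq:SCQ}.

Let $(x, q)$ be close to $(x_*, 0)$ and $y := G(x) - q \in K$. Since $\Psi((x, 0), y) = (q, 0)$, there exist $x' \in X$ and
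$t \in [0, 1]$ such that
\[
  \| x' - x \| \le 2 \kappa \| q \|, \qquad G(x') \in (1 - t) y + K_0.
\]
Then $x' \in \Omega$ and
$\langle \lambda_*, G(x') \rangle = (1 - t) \langle \lambda_*, y \rangle \ge \langle \lambda_*, y \rangle$, because
$\langle \lambda_*, y \rangle \le 0$. With $\ell = f + \langle \lambda_*, G(\cdot) \rangle$ we obtain
\[
  f(x) + \langle \lambda_*, q \rangle = \ell(x) - \langle \lambda_*, y \rangle \ge f(x') + \ell(x) - \ell(x').
\]
Put $d = \| x' - x_* \|$. Shrinking the neighbourhood we can assume that $d \le r$ and $\| q \| \le 1$. Since
$\ell'(x_*) = 0$ and both $\ell'$ and $\rho$ are Lipschitz near $x_*$, there is $C > 0$ independent of $(x, q)$ such that
\[
  |\ell(x) - \ell(x')| + |\rho(x) \langle \lambda, q \rangle - \langle \lambda_*, q \rangle| \le C \| q \| (d + \| q \|).
\]
Now \eqref{eq:Growth} and the Fenchel-Young inequality yield
\begin{align*}
  f(x) + \rho(x) \langle \lambda, q \rangle - f_* &\ge \sigma^*(\gamma d) - C \| q \| d - C \| q \|^2
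  \\
  &\ge - \sigma(C \| q \| / \gamma) - C \| q \|^2.
\end{align*}
By \eqref{eq:Doubling} the last expression is at least $- c_1 \sigma(m \| q \|) \ge - c_1 \sigma(\rho(x) \| q \|)$ for
a constant $c_1$. Thus \eqref{eq:Support} holds near $(x_*, 0)$ for all $c \ge c_1$.

\textbf{Part 3: (iii)$\implies$(i), localization.} Suppose that \eqref{eq:Support} fails for this $\lambda$ and every
$c = n \in \mathbb{N}$. Then there exist $x_n$ and $q_n$ with $G(x_n) - q_n \in K$ such that $p_n = \rho(x_n) q_n$ satisfies
\begin{equation} \label{eq:Violation}
  f(x_n) + \langle \lambda, p_n \rangle + n \sigma(\| p_n \|) < f_*.
\end{equation}
Since $\varphi(x_n) \le \| p_n \| / m$, it follows that
\[
  n \sigma(\| p_n \|) - (\| \lambda \| + c_0 / m) \| p_n \| \le f_* - \inf_X F_{c_0} < + \infty.
\]
The function $\sigma(t) / t$ is positive and nondecreasing, so this forces $p_n \to 0$. Hence $q_n \to 0$,
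$\varphi(x_n) \to 0$, and $\limsup f(x_n) \le f_*$ by \eqref{eq:Violation}. As $\beta$ is lsc at the origin, the sequence
$\{ x_n \}$ is minimizing. By well-posedness and uniqueness $x_n \to x_*$. For large $n$ inequality \eqref{eq:Violation}
then contradicts Part~2. So \eqref{eq:Support} holds for some $c$, and Lemma~\ref{lem:Saddle} completes the proof.
\end{proof}

The conjugate of $t^{\alpha}$ is a positive multiple of $s^{\alpha / (\alpha - 1)}$, which gives the following result.

\begin{corollary} \label{crlr:Powers}
Let $(\mathcal{P})$ satisfy the assumptions of Theorem~\ref{thrm:Criterion} and $\sigma(t) = t^{\alpha}$ with
$1 < \alpha \le 2$. Then $\mathcal{A}_{\sigma} = X^*$ if and only if $(\mathcal{P})$ is well-posed, $x_*$ is its only global
solution, $\beta$ is lsc at the origin, and for some $\gamma > 0$ one has
\[
  f(x) \ge f_* + \gamma \| x - x_* \|^{\alpha / (\alpha - 1)}
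\]
for all feasible $x$ near $x_*$. Otherwise $\mathcal{A}_{\sigma}$ lies in a meagre affine subspace of $X^*$.
\end{corollary}

For the Hestenes-Powell-Rockafellar Lagrangian the criterion also restricts the space $X$, even for well-posed problems.

\begin{corollary}
Let $(\mathcal{P})$ satisfy the assumptions of Theorem~\ref{thrm:Criterion}, $Y$ be a Hilbert space, $K = \{ 0 \}$,
$\sigma(t) = t^2 / 2$, and $f$ and $G$ be twice continuously differentiable near $x_*$. If $X$ is not isomorphic to
a Hilbert space, then $\mathcal{A}_{\sigma}$ lies in a meagre affine subspace of $X^*$.
\end{corollary}

\begin{proof}
Suppose that it does not. Then \eqref{eq:Growth} holds with $\sigma^*(s) = s^2 / 2$. By \eqref{eq:SCQ} the operator
$G'(x_*)$ is surjective. So for $u \in \ker G'(x_*)$ Proposition~\ref{prp:Robinson} provides feasible points
$x_* + t u + o(t)$. The function $\ell = f + \langle \lambda_*, G(\cdot) \rangle$ equals $f$ on $\Omega$, and
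$\ell'(x_*) = 0$. Hence $\ell''(x_*)(u, u) \ge \gamma^2 \| u \|^2$ on $\ker G'(x_*)$.

By the open mapping theorem every $u \in X$ can be written as $u_0 + u_1$ with $u_0 \in \ker G'(x_*)$ and
$\| u_1 \| \le C_1 \| G'(x_*) u \|$. Then $\ell''(x_*)(u, u) \ge \frac{\gamma^2}{2} \| u_0 \|^2 - C_2 \| u_1 \|^2$, where
$C_1$ and $C_2$ do not depend on $u$. For large $c$ the continuous quadratic form
$\ell''(x_*)(u, u) + c \| G'(x_*) u \|^2$ is therefore at least $\frac{\gamma^2}{4} \| u \|^2$. Its square root is an
equivalent Hilbert norm on $X$, a contradiction.
\end{proof}

\begin{remark}
Part~3 of the proof of Theorem~\ref{thrm:Criterion} follows the idea of \cite[Theorem~7]{Dolgopolik_WP}. We did not quote
that theorem for two reasons. It assumes that the augmented Lagrangian attains its minimum. Moreover, in the generality
in which it is stated, it needs a hypothesis beyond the axioms (A1)--(A5) of that paper. Indeed, the function
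$\Phi(y, \lambda, c) = \lambda y + c \max\{ y, 0 \}^2$ with multipliers $\lambda \ge 0$ satisfies these axioms for
$K = (- \infty, 0]$. The problem of minimizing $- x + x^2 + \frac32 x^3$ over $[-1, 1]$ subject to $x \le 0$ is well-posed
and has the unique solution $0$. The pair $(0, 1)$ is a local saddle point and is the only candidate for a global one.
However, the Lagrangian with $\lambda = 1$ equals $- 1/2$ at $x = - 1$ for all $c$.
\end{remark}

\section{Exact penalty functions for ill-posed problems}
\label{sect:Sharp}

Let us show that the flatness of $\sigma$ is precisely what makes well-posedness necessary. A map is called
\textit{completely continuous}, if it takes weakly convergent sequences to norm convergent ones. In comparison with
\cite[Theorem~4]{Dolgopolik_WP}, the next theorem requires smooth constraints of a special form. In return it needs
neither well-posedness nor any uniformity over the solution set.

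\begin{theorem} \label{thrm:Sharp}
Let $X$ be reflexive, $f$ be weakly sequentially lsc, and (B) be valid. Let $G = T + H$, where $T$ is a bounded linear
operator and $H$ is completely continuous. Suppose that Robinson's constraint qualification
\[
  0 \in \interior\big\{ G(\overline{x}) + G'(\overline{x}) X - K \big\}
\]
holds at every global solution $\overline{x}$ of $(\mathcal{P})$. Then $F_c$ is globally exact. If $\sigma$ is sharp, then
$\mathscr{L}_{\rho}$ has a global saddle point for every weight $\rho$.
\end{theorem}

\begin{proof}
We begin with an observation of a classical type (cf. \cite{Palmer}):
\begin{equation} \label{eq:WeakDeriv}
  x_n \rightharpoonup \overline{x}, \quad u_n \rightharpoonup u \quad \implies \quad
  H'(x_n) u_n \to H'(\overline{x}) u.
\end{equation}
Indeed, since $H' = G' - T$ is uniformly continuous on bounded sets, the quotients $(H(x_n + t u_n) - H(x_n)) / t$ tend to
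$H'(x_n) u_n$ as $t \to 0$ uniformly in $n$. For fixed $t$ they converge to
$(H(\overline{x} + t u) - H(\overline{x})) / t$ as $n \to \infty$. So the two limits can be interchanged.

Suppose that $\inf_X F_{c_n} < f_*$ for a sequence $c_n \to + \infty$ with $c_n > c_0$. The functions $F_{c_n}$ are
continuous and bounded below. By Ekeland's variational principle \cite{Ekeland} there exist $x_n$ such that
\begin{equation} \label{eq:Ekeland}
  F_{c_n}(x_n) < f_*, \qquad F_{c_n}(x_n) \le F_{c_n}(x) + \| x - x_n \| \quad \forall x \in X.
\end{equation}
The sequence $\{ x_n \}$ is bounded by (B). The numbers $d_n = \varphi(x_n)$ are positive, and they tend to zero because
$(c_n - c_0) d_n \le f_* - \inf_X F_{c_0}$. Passing to a subsequence we can assume that
$x_n \rightharpoonup \overline{x}$. Then $G(x_n) \rightharpoonup G(\overline{x})$. Since $f$ and the convex function
$\dist(\cdot, K)$ are weakly sequentially lsc, $\overline{x}$ is a global solution. By Proposition~\ref{prp:Robinson}
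there is $\varepsilon > 0$ such that
\[
  B(0, \varepsilon) \subset G(\overline{x}) + G'(\overline{x}) B(0, 1) - K.
\]

Write $G(x_n) = y_n + w_n$ with $y_n \in K$ and $d_n \le \| w_n \| \le 2 d_n$. Choose $v_n \in B(0, 1)$ and $y_n' \in K$
such that
\[
  G(\overline{x}) + G'(\overline{x}) v_n = y_n' - \varepsilon \frac{w_n}{\| w_n \|}.
\]
We can assume that $v_n \rightharpoonup v$. Then $u_n := \overline{x} + v_n - x_n \rightharpoonup v$ as well. The terms
with $T$ cancel in the following difference, and \eqref{eq:WeakDeriv} gives
\begin{multline*}
  G(x_n) + G'(x_n) u_n - G(\overline{x}) - G'(\overline{x}) v_n
  \\
  = H(x_n) - H(\overline{x}) + H'(x_n) u_n - H'(\overline{x}) v_n \to 0.
\end{multline*}
Put $t_n = \| w_n \| / (\varepsilon + \| w_n \|) \le 2 d_n / \varepsilon$, so that
$(1 - t_n) w_n = t_n \varepsilon w_n / \| w_n \|$. By the uniform continuity of $G'$ on bounded sets,
\begin{align*}
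  G(x_n + t_n u_n) &= (1 - t_n) G(x_n) + t_n \big( G(x_n) + G'(x_n) u_n \big) + o(t_n)
  \\
  &= (1 - t_n) y_n + t_n y_n' + o(t_n).
\end{align*}
Thus $\varphi(x_n + t_n u_n) = o(d_n)$. Take $x = x_n + t_n u_n$ in \eqref{eq:Ekeland}. Since $f$ is Lipschitz on bounded
sets, we get $c_n (1 - o(1)) d_n \le C d_n$ for a constant $C$, which contradicts $c_n \to + \infty$.

Hence $F_c \ge f_*$ for some $c$, and $F_c$ is globally exact. If $\sigma$ is sharp, then $\sigma(t) \ge \sigma_0 t$ for
some $\sigma_0 > 0$. So \eqref{eq:Support} holds with $\lambda = 0$ and the parameter $c / (\sigma_0 \inf \rho)$.
\end{proof}

Theorems~\ref{thrm:Necessity} and \ref{thrm:Sharp} together with Proposition~\ref{prp:N} cover all augmenting functions.

\begin{corollary}
Let the assumptions of Theorem~\ref{thrm:Sharp} hold, $\dim Y < + \infty$, and $f'(\overline{x}) \ne 0$ at every global
solution $\overline{x}$. Suppose that $(\mathcal{P})$ is ill-posed. Then $\mathcal{A}_{\sigma} = X^*$ if $\sigma$ is sharp,
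and $\mathcal{A}_{\sigma}$ lies in a meagre linear subspace of $X^*$ if $\sigma$ is flat.
\end{corollary}

We finish with examples in $X = \ell_2 \times \mathbb{R}$, whose points are written as $x = (z, s)$. Let $\{ e_n \}$ be the
standard basis of $\ell_2$, $E = \{ 0, e_1, e_2, \ldots \}$, and
\[
  h(z) = \| z \|^2 - 2 \sum_n z_n^3 + \| z \|^4 = \sum_n z_n^2 (1 - z_n)^2 + \sum_{n \ne m} z_n^2 z_m^2.
\]
This continuous quartic polynomial vanishes on $E$. It is weakly lsc, being a sum of nonnegative weakly continuous
functions. From $\sum_n z_n^3 \le \| z \|^2 \sup_n z_n$ one gets $h(z) \ge \| z \|^2 \inf_n \| z - e_n \|^2$. By the
triangle inequality $\inf_n \| z - e_n \| \ge |1 - \| z \||$, so one of the numbers $\| z \|$ and $\inf_n \| z - e_n \|$ is
at least $1/2$. Therefore
\begin{equation} \label{eq:h}
  h(z) \ge \| z \|^2 (1 - \| z \|)^2, \qquad h(z) \ge \tfrac14 \dist(z, E)^2.
\end{equation}

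\begin{example}[an exact penalty function with $\mathcal{A}_{\sigma} = \emptyset$] \label{ex:Quartic}
Fix a flat $\sigma$ and choose $t_n \in (0, 1/n]$ with $\sigma(2 t_n) \le t_n / n$. For $\sigma(t) = t^2 / 2$ one can take
$t_n = 1 / (2n)$. Consider the problem
\[
  \min \: f(z, s) = h(z) + \sum_n \frac{t_n}{n} z_n^2 + s + s^2 + s \sum_n \frac{z_n^2}{\sqrt{n}}
  \quad \text{subject to} \quad s = 0.
\]
Both sums are weakly sequentially continuous, since their coefficients tend to zero, so $f$ is weakly sequentially lsc.
The last term is at most $(s^2 + \| z \|^4) / 2$ in absolute value, so $f$ is coercive. The only global solution is
$x_* = 0$, one has $\Lambda(x_*) = \{ -1 \}$, and $f(z, 0) \ge \| z \|^2 / 4$ for $\| z \| \le 1/2$ by \eqref{eq:h}. The
problem is ill-posed, as $f(e_n, 0) = t_n / n \to 0$. By Theorem~\ref{thrm:Sharp} its penalty function is globally exact.

Suppose that $a = (\{ a_n \}, a_0) \in \ell_2 \times \mathbb{R}$ belongs to $\mathcal{A}_{\sigma}$. By
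Lemma~\ref{lem:Saddle} inequality \eqref{eq:Support} holds with $\lambda = -1$. For $x = (e_n, s)$ and $q = s = \pm t_n$
it gives
\[
  0 \le \frac{t_n}{n} + t_n^2 + s \Big( 1 + \frac{1}{\sqrt{n}} - \theta(a_n + a_0 s) \Big) + c \sigma(2 t_n).
\]
Hence $|1 + n^{-1/2} - \theta(a_n)| \le (2 + |a_0| + c) / n$. Since $|\theta(a_n) - 1| \le |a_n|$, this would imply that
$\{ n^{-1/2} \} \in \ell_2$. Thus $\mathcal{A}_{\sigma} = \emptyset$.

In particular, the Hestenes-Powell-Rockafellar Lagrangian of the problem with $t_n = 1 / (2n)$ has no global saddle point.
For $\lambda = -1$ this Lagrangian equals $f(z, s) - s + c s^2 / 2$. It is coercive and weakly sequentially lsc, so it
attains its minimum. For $\| z \| \le 1/2$ it is at least $h(z) - \| z \|^4 / 4 \ge 0$, so $(0, -1)$ is a local saddle
point. Finally, $\beta$ is lsc at the origin because $F_c$ is exact. Hence well-posedness is the only hypothesis of
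\cite[Corollary~5]{Dolgopolik_WP} that this polynomial problem violates.
\end{example}

\begin{example}[the hypotheses of Theorem~\ref{thrm:Necessity} cannot be dropped]
Let $\sigma(t) = t^2 / 2$, $K = \{ 0 \}$, and $f_0(z, s) = h(z) + \sum_n z_n^2 / n + s^2$. Both problems below satisfy (B),
have the feasible set $\{ s = 0 \}$ and the unique solution $x_* = 0$, and are ill-posed because of the sequence
$\{ (e_n, 0) \}$.

(i) Let $f = f_0$ and $G(z, s) = s$. Then $\dim Y = 1$, but (N) fails. Since $f \ge 0$, inequality \eqref{eq:Support} holds
with $\lambda = 0$ for any weight, and $\mathcal{A}_{\sigma} = X^*$.

(ii) Let $f(z, s) = f_0(z, s) + s$ and $G(z, s) = (s, s z) \in Y = \mathbb{R} \times \ell_2$. Now (N) holds, since
$\partial f / \partial s = 1 + 2 s$ and $\varphi \ge |s|$. However, $\Lambda(x_*) = \{ -1 \} \times \ell_2$ is infinite
dimensional. Given $a = (\{ a_n \}, a_0)$, define $b \in \ell_2$ by $b_n = 1 / \theta(a_n) - 1$, and put
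$\lambda = - (1, b)$ and
\[
  g(z, s) = 1 - \rho_a(z, s) (1 + \langle b, z \rangle).
\]
For $e \in E$ one has $1 + \langle b, e \rangle = 1 / \rho_a(e, 0)$, and therefore
\[
  g(z, s) = \frac{\rho_a(e, 0) - \rho_a(z, s)}{\rho_a(e, 0)} - \rho_a(z, s) \langle b, z - e \rangle.
\]
So $|g(z, s)| \le C (d + |s|)$ on $X$ for some $C > 0$, where $d = \dist(z, E)$. By \eqref{eq:h} the left-hand side of
\eqref{eq:Support} is at least
\[
  h(z) + s g(z, s) + \frac{c}{8} s^2 \ge \frac{d^2}{4} - C |s| d + \Big( \frac{c}{8} - C \Big) s^2,
\]
which is nonnegative for $c \ge 8 (C + C^2)$. Again $\mathcal{A}_{\sigma} = X^*$.
\end{example}

\begin{remark}
It also matters that all constraints enter the augmented Lagrangian. Take $f = f_0 + s$ and $G(z, s) = s$, and minimize
the Lagrangian only over the set $Q = \{ s \ge 0 \}$, as the framework of \cite{Dolgopolik_WP} allows. Since $f \ge 0$ on
$Q$, the multiplier $\lambda = 0$ gives a global saddle point for every weight, although the problem is ill-posed.
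\end{remark}

\end{document}
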